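# Balancing on the Fixed Effect in Difference-in-Differences: Exact Minimax Rates for an Unrestricted Latent Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced comparisons of treatment effects across groups remove differences in observed covariates, but not differences in the unit fixed effect. We determine how accurately a group gap can be estimated once this latent variable is balanced, using $n$ units and $T$ earlier periods. The fixed effect is scalar, additive and bounded, and its distribution is otherwise unrestricted. Shocks are martingale differences with bounded variance and unknown law, and parallel trends and overlap hold given the fixed effect. Of the assignment probabilities and the outcome regressions, one family has Hölder smoothness $\alpha\ge0$ and the other $\beta\ge\alpha$, with $\beta\ge1$ and $\alpha+\beta>1$. Up to constants, the minimax error is

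$$
n^{-1/2}+\{T\min(T,\log n)\}^{-\frac{\alpha+\beta}{2}}+\sum_{j\in\mathbb N:\ \alpha<j<\beta}(nT^j)^{-\frac{j+\alpha}{4j}} .
$$

The terms in the sum arise from latent types that lie closer together than the history can resolve. They persist when the smoother functions are polynomials. With overlap alone on assignment, uniform $\sqrt n$-consistency requires $T\gtrsim n$, even if effects are linear in the fixed effect. With Lipschitz assignment probabilities and $\beta\ge5$, it is possible exactly when $T\gtrsim n^{1/6}$. For $\alpha>0$, we also find the exact history length needed to estimate the gap as if the fixed effect were observed.

## 1 Introduction

A policy may help women more than men because the two groups respond differently, or because they are composed differently. Bearth, van 't Hoff and Johansen (2026) separate these explanations in Difference-in-Differences (DiD) designs. Their balanced group average treatment effect on the treated (BGATT) evaluates each group under a common distribution of observed covariates. The difference across groups is the DiBGATT.

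DiD is used, however, because units differ in permanent traits that are not observed. Differencing removes these traits from outcome levels, but not from treatment effects. If the return to a program depends on permanent earnings, a balanced gap can still be entirely compositional. Adding past outcomes to the balancing variables does not solve the problem, since they measure the fixed effect with error.

This paper asks how long a history is needed to balance on the fixed effect itself. As is customary in fixed-effects analysis, we leave its distribution unrestricted: it may be continuous, discrete or tightly clustered.

The first contribution is the exact minimax rate for all $n$ and $T$ (Theorem 1). Besides a sampling term and a resolution term, it contains one term for each integer between the two smoothness indices. These terms can dominate by a power of $n$. They imply that further smoothness in one family of nuisance functions eventually stops reducing the number of periods needed.

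The second contribution is an estimator that attains the rate without a model for the shocks. Its basis is an approximation result (Proposition 2). For every latent distribution, there are low-noise polynomial weights that balance all smooth functions of the fixed effect to the accuracy that the rate requires.

The third contribution concerns inference. When both smoothness indices are positive, we give a necessary and sufficient condition on $T$ for an estimator to have the influence function that would apply if the fixed effect were observed (Theorem 2). The condition can hold when the best uniform nuisance rates fail the usual product-rate requirement.

The results concern one bounded additive fixed effect, martingale-difference shocks, no selection on those shocks and no further covariates. The smoothness indices are known, the larger is at least one, and their sum exceeds one.

Section 2 discusses related work, and Section 3 defines the model. Section 4 gives the minimax rate, Section 5 treats estimation and inference, and Section 6 concludes. The main proofs are in the appendices.

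## 2 Literature Review

Three lines of research bear on the problem. The first studies group gaps in treatment effects. Goldsmith-Pinkham et al. (2022), Bearth and Lechner (2024) and Bearth et al. (2026) adjust such gaps for observed composition. Athey and Imbens (2025) identify decompositions with respect to latent characteristics in large panels. Our estimand is that of Bearth et al. (2026), with the fixed effect as the balancing variable.

The second line corrects for noise in estimated fixed effects (Hahn and Newey, 2004). Bonhomme, Jochmans and Weidner (2026) obtain valid inference when $n=o(T^q)$, for any chosen order $q$. Beyhum et al. (2026) give an infinite-order correction for average effects, and Chernozhukov et al. (2013) study how identified sets shrink with $T$. The high-order corrections use a specified likelihood and a specified function of the fixed effect. Here both the function being averaged and the weights are unknown.

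The closest papers are Feng (2020) and Deaner, Hsiang and Zeleneev (2026). They estimate treatment effects with latent confounders recovered from many proxies or a long history, in nonlinear factor models more general than our additive one. They give sufficient conditions for $\sqrt n$ inference through first-stage error rates. In the additive model we obtain necessary and sufficient conditions. Lockwood and McCaffrey (2016) study when weights based on error-prone covariates can balance the true ones.

The third line is minimax theory for mixtures. The resolution scale $\{T\min(T,\log n)\}^{-1/2}$ is known from the estimation of binomial mixing distributions (Tian, Kong and Valiant, 2017; Vinayak et al., 2019). Slow rates caused by nearly coincident components appear in Chen (1995) and Heinrich and Kahn (2018). To our knowledge, the terms $(nT^j)^{-(j+\alpha)/(4j)}$, and the proof that they complete the rate, are new.

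Our estimator combines the mixed-bias form of doubly robust scores (Rotnitzky, Smucler and Robins, 2021) with minimax balancing and its dual (Donoho, 1994; Hirshberg and Wager, 2021). The approximation argument borrows two classical devices: Fekete's extremal choice of nodes, and an approximate-then-correct step in the spirit of Beurling's interpolation theorem.

## 3 Setup and Definition of the Latent BGATT

### 3.1 Setup and notation

We observe $n$ independent and identically distributed units. Each has a treatment indicator $D$, a binary group indicator $Z$, and outcomes $Y_0,Y_1$ before and after treatment. We also observe a history $H_1,\dots,H_T$ of outcomes preceding $Y_0$. The fixed effect $U$ is unobserved. Write $\Delta Y=Y_1-Y_0$, and let $\mathcal F_t$ be generated by $(U,D,Z,H_1,\dots,H_t)$.

For $s>0$, the Hölder norm $\|f\|_{\mathcal H^s}$ is the largest supremum norm of the derivatives of order below $s$, plus the Hölder constant of order $s-\lceil s\rceil+1$ of the highest one. For $s=0$ it is the supremum norm of a measurable function. Fix $K\ge1$ and $0<\underline p\le1/8$.

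**Assumption 1 (Fixed-effect history).** $U\in J=[-\frac12,\frac12]$ and $H_t=U+\theta_t+\varepsilon_t$. The unknown constants $\theta_t$ sum to zero, $E[\varepsilon_t\mid\mathcal F_{t-1}]=0$ and $E[\varepsilon_t^2\mid\mathcal F_{t-1}]\le1$.

**Assumption 2 (Outcome changes).** $E[\Delta Y\mid\mathcal F_T]=m_{DZ}(U)$ for functions $m_{dz}$, and $E[|\Delta Y|^3\mid\mathcal F_T]\le K^3$.

**Assumption 3 (No anticipation and parallel trends).** $Y_0=Y_0(0)$, $Y_1=Y_1(D)$, and $E[Y_1(0)-Y_0(0)\mid U,Z,D]$ does not depend on $D$.

**Assumption 4 (Overlap and smoothness).** The probabilities $p_{dz}(u)=P(D=d,Z=z\mid U=u)$ are at least $\underline p$ on $J$. Moreover, $\|p_{dz}\|_{\mathcal H^{s_p}}\le K$ and $\|m_{dz}\|_{\mathcal H^{s_m}}\le K$. The indices $\alpha=\min(s_p,s_m)\ge0$ and $\beta=\max(s_p,s_m)$ satisfy $\beta\ge1$ and $\alpha+\beta>1$.

In Assumption 1, any known bounds on $U$ and on the variances can be rescaled to those stated. The law of the shocks may depend on $U$, on the group and on past shocks. Assumptions 2 and 3 allow both trends and effects to depend on $U$. In Assumption 4, the case $s_p=0$ imposes only overlap on assignment.

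Let $\mathcal M_T$ be the set of laws satisfying Assumptions 1–4. Constants in $\lesssim$ and $\asymp$ depend only on $(s_p,s_m,K,\underline p)$.

### 3.2 Definition of the latent BGATT and DiBGATT

Using the distribution of $U$ among all treated units as the common reference, define

$$
\gamma(z)=E\big[\,E[Y_1(1)-Y_1(0)\mid D=1,Z=z,U]\ \big|\ D=1\big],\qquad \gamma^\Delta=\gamma(1)-\gamma(0).
$$

Thus $\gamma^\Delta$ is the average gap in effects between treated members of the two groups who have the same fixed effect.

## 4 Identification, Minimax Risk and Interpretation

### 4.1 Representation

Let $\mu_{dz}$ be the measure $P(U\in\cdot\,,D=d,Z=z)$, and let $w_{dz}=(p_{10}+p_{11})/p_{dz}$.

**Proposition 1 (Representation).** *Under Assumptions 1–4,*

$$
\gamma^\Delta=\frac1{P(D=1)}\sum_{d,z}(-1)^{d+z}\psi_{dz},\qquad \psi_{dz}=\int w_{dz}\,m_{dz}\,d\mu_{dz}.
$$

*Proof.* By Assumption 3, the conditional effect on the treated is $m_{1z}(U)-m_{0z}(U)$. Also, $\psi_{dz}=E[D\,m_{dz}(U)]$. ∎

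Because $U$ is latent, this representation does not give point identification for finite $T$.

### 4.2 Minimax risk

Sums and maxima over $j$ run over the integers with $\alpha<j<\beta$, and empty ones equal zero. Define

$$
R_{n,T}=n^{-1/2}+\{T\min(T,\log n)\}^{-\frac{\alpha+\beta}2}+\sum_j(nT^j)^{-\frac{j+\alpha}{4j}},
$$

$$
T_n^*=\max\Big\{\frac{n^{1/(\alpha+\beta)}}{\log n},\ \max_j n^{\frac{j-\alpha}{j(j+\alpha)}}\Big\}.
$$

**Theorem 1 (Minimax rate).** *Under Assumptions 1–4, for all $n\ge3$ and $T\ge1$,*

$$
\inf_{\hat\gamma}\ \sup_{P\in\mathcal M_T}E_P|\hat\gamma-\gamma^\Delta|\asymp R_{n,T}.
$$

*The estimator of Section 5.2 attains this rate. The $j$th term of the sum remains a lower bound if the smoother family consists of polynomials of degree at most $j$, $D$ is independent of $U$, and the joint law of $U$ and the history is known.*

*Proof.* See Appendices B and C. ∎

**Corollary 1.** *Under Assumptions 1–4:*

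1. *Uniformly $\sqrt n$-consistent estimation is possible if and only if $\liminf T/T_n^*>0$.*
2. *If $\alpha=0$ and $n^{1/(2\beta-1)}\le T\le n$, the minimax rate is $(nT)^{-1/4}$.*
3. *The largest diameter of an identified set for $\gamma^\Delta$ in $\mathcal M_T$ is of order $T^{-(\alpha+\beta)}$.*

*Proof.* See Appendix C. ∎

The table gives some values of the threshold. In each of the last four rows, raising $\beta$ further has no effect.

| $\alpha$ | $\beta$ | $T_n^*$ | Binding term |
|---|---|---|---|
| $1$ | $1$ | $n^{1/2}/\log n$ | resolution |
| $0$ | $>1$ | $n$ | $j=1$ |
| $1/2$ | $\ge5/2$ | $n^{1/3}$ | $j=1$ |
| $1$ | $\ge5$ | $n^{1/6}$ | $j=2,3$ |
| $2$ | $\ge10$ | $n^{3/35}$ | $j=5$ |

### 4.3 Illustrative Example: Latent Composition and Close Types

Let $U=\pm\frac12$. Suppose the effect is 8 for the high type and 4 for the low type, for both women and men. The high type makes up 75% of treated women and 25% of treated men. The raw gap is 2, while $\gamma^\Delta=0$.

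Now balance on one past outcome $H_1\in\{-1,1\}$ with mean $U$. Given $H_1=1$, the high-type shares are 0.9 for women and 0.5 for men. Given $H_1=-1$, they are 0.5 and 0.1. The balanced gap is $4\times0.4=1.6$, so most of the spurious difference remains.

To see where the sum in $R_{n,T}$ comes from, move the two types to a distance $\delta\le T^{-1/2}$. Let the effect have slope $+1$ or $-1$ in $U$. Type shares can differ across groups by about $\delta^\alpha$, so the sign of the slope changes the composition adjustment by about $\delta^{1+\alpha}$.

The data reveal this sign through the covariance between $\Delta Y$ and the mean of the history. That covariance is of order $\delta^2$, and its standard error is of order $(nT)^{-1/2}$. The sign is therefore hidden at $\delta\asymp(nT)^{-1/4}$, which gives the term $j=1$. The $j$th term uses $j+1$ close types and a polynomial of degree $j$.

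## 5 Balancing Weights and Estimation

Fix a cell $(d,z)$, drop its subscripts, and let $S=\mathbf 1\{D=d,Z=z\}$. Of the pairs $(w,D)$ and $(m,S\Delta Y)$, call the one with smoothness $\alpha$ $(a,F)$ and the other $(b,G)$. Then $\psi=\int ab\,d\mu$, and for bounded $f$,

$$
E[Sf(U)]=\int f\,d\mu,\qquad E[Ff(U)]=\int af\,d\mu,\qquad E[Gf(U)]=\int bf\,d\mu .
$$

Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

### 5.1 Low-noise balancing weights

The large constants $K_0,\dots,K_3$ and the small constant $c_1$ are fixed in the appendices. Choose $\omega<1$ larger than $1/(\alpha+\beta)$ and, if $\alpha>0$, larger than every $(j-\alpha)/\{j(j+\alpha)\}$. Set $T_0=\min(T,n^\omega)$ if $\alpha>0$, and $T_0=\min(T,n)$ if $\alpha=0$.

The noise level $\sigma$, degree $k$, resolution $h$ and noise amplification $\nu$ are

$$
\sigma=T_0^{-1/2},\qquad
k=\begin{cases}\lfloor c_1\sqrt{T_0\min(T_0,\log n)}\rfloor,&T_0\le n^\omega,\\ \lceil K_0/\sigma\rceil,&T_0>n^\omega,\end{cases}
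\qquad h=\frac1k,\qquad \nu=e^{K_2k^2\sigma^2}.
$$

The target bias $\rho$ and the size $\Lambda$ of the weight correction are

$$
\rho=h^{\alpha+\beta}+h^\beta n^{-1/4}+\sum_j(nT_0^j)^{-\frac{j+\alpha}{4j}}+\frac{n^{-1/2}}{\log n},
\qquad
\Lambda=\sigma^\alpha+\frac{\nu\sigma^\beta h^{2\alpha}}\rho+\sum_j\sigma^j\rho^{-\frac{j-\alpha}{j+\alpha}} .
$$

For a polynomial, $\|\cdot\|_\infty$ is the supremum on $[-1,1]$. For $s>0$, let $\mathcal P_s$ contain the polynomials of degree at most $k$ with $\|f\circ\cos\|_{\mathcal H^s}\le K_1$. Put $\mathcal P_0=\{0\}$ and

$$
\mathcal T=\{B_1+B_2:\ \deg B_1\le K_0/\sigma,\ \|B_1\|_\infty\le1,\ \deg B_2\le2k,\ \|B_2\|_\infty\le1/\nu\}.
$$

Functions in $\mathcal T$ can be estimated from one unit's history with bounded variance. The candidate weights are $\mathcal A=\mathcal P_\alpha+K_3\Lambda\mathcal T$.

**Proposition 2 (Existence of balancing weights).** *Suppose $k\ge K_0/\sigma$. For every law in $\mathcal M_T$, there is $A^*\in\mathcal A$ such that*

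$$
\|a-A^*\|_\mu\lesssim h^\alpha,\qquad \sup_{g\in\mathcal P_\beta}\Big|\int(a-A^*)g\,d\mu\Big|\lesssim\rho .
$$

*Proof.* See Appendix A. The argument is by duality. If a smooth function is nearly orthogonal to $\mathcal T$, then $\mu$ must concentrate where that function is small relative to its local size. On a short interval, the function is either uniformly tiny or small only near a few points. Near those points, $a$ can be replaced by a low-degree interpolant. ∎

### 5.2 Estimator Construction

Split the units into three folds of nearly equal size, and let $\mathbb E_n$ be the average over the fold in use. If $k=0$ or $4k>T$, report zero.

**Step 1: Polynomials of the fixed effect.** On the first fold, compute $\hat\theta_t=\mathbb E_n[H_t-T^{-1}\sum_sH_s]$. For other units, put $\tilde H_t=H_t-\hat\theta_t$. For $f(u)=\sum_{l\le T}f_lu^l$, define

$$
\langle f\rangle=\sum_l f_l\binom Tl^{-1}\sum_{t_1<\dots<t_l}\tilde H_{t_1}\cdots\tilde H_{t_l}.
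$$

With known time effects, $\langle f\rangle$ would be exactly unbiased for $f(U)$.

**Step 2: Nuisance estimation and balancing.** On the second fold, let $\hat b$ minimize $\mathbb E_n[S\langle f^2\rangle-2G\langle f\rangle]$ over $f\in\mathcal P_\beta$. Define

$$
\hat\ell(A)=\mathbb E_n[S\langle A^2\rangle-2F\langle A\rangle],\qquad
\hat I(A)=\sup_{g\in2\mathcal P_\beta}\mathbb E_n\big[F\langle g\rangle-S\langle Ag\rangle-\lambda S\langle g^2\rangle\big],
$$

$$
\lambda=\frac{\rho}{\sigma^2+n^{-1/2}},\qquad Q=h^{2\alpha}+n^{-1/2}\{1+\sigma^{-2/3}\Lambda(1+\Lambda)\}.
$$

If $T\le n^{1/(6\beta)}$, let $\hat A$ minimize $\hat\ell$ over $\mathcal P_\alpha$. Otherwise, let $\hat A$ minimize $(\rho/Q)\hat\ell+\hat I$ over $\mathcal A$. All criteria are continuous on compact finite-dimensional sets, so measurable minimizers exist.

**Step 3: Estimation of the gap.** On the third fold, compute

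$$
\hat\xi=F\langle\hat b\rangle+G\langle\hat A\rangle-S\langle\hat A\hat b\rangle .
$$

Rotate the folds, and let $\hat\psi_{dz}$ be the mean of $\hat\xi_{dz}$ over all units. Let $\hat p$ be the larger of $\underline p$ and the treated share. Report $\hat\gamma^\Delta=\hat p^{-1}\sum_{d,z}(-1)^{d+z}\hat\psi_{dz}$, truncated to $[-5K,5K]$.

### 5.3 Asymptotic Properties

Define

$$
\xi_{dz}=D\,m_{dz}(U)+S_{dz}w_{dz}(U)\{\Delta Y-m_{dz}(U)\},\qquad
\phi=\frac{\sum_{d,z}(-1)^{d+z}\xi_{dz}-D\gamma^\Delta}{P(D=1)} .
$$

This is the DiBGATT influence function from Theorem 1 of Bearth et al. (2026), with $U$ as the only covariate. Let $\hat\phi$ use $(\hat\xi_{dz},\hat\gamma^\Delta,\hat p)$ in place of the population quantities.

**Theorem 2 (Inference as if the fixed effect were observed).** *Let Assumptions 1–4 hold with $\alpha>0$. If $T/T_n^*\to\infty$, then uniformly over $\mathcal M_T$,*

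$$
\sqrt n(\hat\gamma^\Delta-\gamma^\Delta)=\frac1{\sqrt n}\sum_{i=1}^n\phi_i+o_p(1),\qquad \frac1n\sum_{i=1}^n\hat\phi_i^2=E[\phi^2]+o_p(1).
$$

*Wald intervals are therefore asymptotically valid, uniformly over laws with $E[\phi^2]$ bounded away from zero. If $T/T_n^*\not\to\infty$, no estimator has the first expansion uniformly over $\mathcal M_T$.*

*Proof.* See Appendix D. ∎

Multiplying uniform nuisance rates cannot give this result. For $T\le n$, Appendix C shows that the best uniform $L^2$ rates for the two families are no faster than $(T\log n)^{-\alpha/2}$ and $(nT)^{-1/4}$. When $\alpha=1$ and $\beta\ge5$, their product is $o(n^{-1/2})$ only if $T\gg n^{1/3}/(\log n)^{2/3}$. Theorem 2 needs only $T\gg n^{1/6}$.

## 6 Conclusion

We have determined how much pre-treatment data is needed to remove fixed-effect composition from a group gap in DiD, for a scalar additive fixed effect with an unrestricted bounded distribution. Close latent types create a sequence of obstacles, one for each integer between the two smoothness indices. Together with sampling noise and limited resolution, they account for the whole minimax risk.

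The estimator uses known smoothness bounds and solves a possibly nonconvex program. Practical tuning, serially correlated shocks and vector fixed effects remain open.

## Appendix A: Proof of Proposition 2

### A.1 Preliminaries

Substitute $u=\cos x$. Polynomials in $u$ correspond to even trigonometric polynomials of the same degree. Extend $a$ and $b$ to even $2\pi$-periodic functions of $x$ with Hölder norms $\lesssim1$, and lift $\mu$ to an even measure on the circle.

Fix an even Schwartz function $\Phi$ whose Fourier transform equals one near zero and is supported in $[-1,1]$. For $0<t\le1$, put

$$
f^{[t]}(x)=\int\Phi(y)f(x-ty)\,dy .
$$

This is a trigonometric polynomial of degree at most $1/t$. All moments of $\Phi$ of positive order vanish. Taylor's formula therefore gives, for $\|f\|_{\mathcal H^s}\lesssim1$ and each fixed $i\ge0$,

$$
\|f^{[t]}\|_{\mathcal H^s}\lesssim1,\qquad \|f-f^{[t]}\|_\infty\lesssim t^s,\qquad \|(f^{[t]}-f^{[t']})^{(i)}\|_\infty\lesssim t^{s-i}+t'^{\,s-i}. \tag{1}
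$$

For $s=0$ we also have $\|(f^{[t]})^{(i)}\|_\infty\lesssim t^{-i}$.

Put $a^\circ=a^{[h]}$ if $\alpha>0$, and $a^\circ=0$ if $\alpha=0$. In both cases $|a-a^\circ|\lesssim h^\alpha$. Choose $K_1$ so that $a^\circ\in\mathcal P_\alpha$ and $b^{[h]}\in\mathcal P_\beta$ for every law in the model. We take $K_2\ge\beta$, so that $\nu\ge(\sigma/h)^\beta$.

**Lemma 1.** *Let $f\in C^j(I)$ satisfy $|f^{(j)}|\ge1$ on a compact interval $I$. There are $x_1,\dots,x_j\in I$ such that $\prod_i|x-x_i|\le(j+1)!\,|f(x)|$ on $I$.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$ and $\epsilon>0$, choose nodes maximizing

$$
\prod_{i<l}|x_i-x_l|\Big/\prod_i(|f(x_i)|+\epsilon).
$$

They are distinct. For any other point $x$, replacing $x_i$ by $x$ cannot increase this ratio, so

$$
\frac{|f(x_i)|}{|x_i-x|\prod_{l\ne i}|x_i-x_l|}\le\frac{|f(x)|+\epsilon}{\prod_l|x-x_l|}.
$$

Each of the $j+1$ terms of the divided difference $f[x_1,\dots,x_j,x]$ is thus bounded by the right side. That divided difference has absolute value at least $1/j!$. Let $\epsilon\to0$ along a sequence on which the nodes converge. ∎

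### A.2 Duality

In this appendix, let $\mathcal T$ include trigonometric polynomials that are not even. Put

$$
\eta=\rho/\Lambda,\qquad \rho_*=\rho/h^\alpha,\qquad M_*=\rho_*^2/\eta .
$$

The definitions of $\rho$ and $\Lambda$ give $\rho_*\ge h^\beta$ and $M_*\ge\nu\sigma^\beta$. Let $\mathcal G$ be the convex symmetric set of $g\in L^2(\mu)$ such that $\|g-\tau\|_\mu\le\rho_*$ for some periodic $\tau$ with $\|\tau\|_{\mathcal H^\beta}\le1$.

**Claim.** *If $g\in\mathcal G$ and $\sup_{B\in\mathcal T}|\int Bg\,d\mu|\le\eta$, then $|\int(a-a^\circ)g\,d\mu|\le K_3\rho$.*

Suppose the claim holds. Scaling $g$ down when the supremum exceeds $\eta$ gives

$$
\sup_{g\in\mathcal G}\ \min_{B\in K_3\Lambda\mathcal T}\int(a-a^\circ-B)g\,d\mu\le K_3\rho .
$$

The integral is continuous and affine in each argument, both sets are convex, and $\mathcal T$ is compact. Sion's (1958) minimax theorem therefore yields one $B$ that works for all $g\in\mathcal G$.

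Taking $g=\tau$ gives the balance bound. Taking all $g$ with $\|g\|_\mu\le\rho_*$ gives $\|a-a^\circ-B\|_\mu\le K_3h^\alpha$. Replacing $B$ by its even part preserves its membership in $K_3\Lambda\mathcal T$, the norm bound, and all integrals against even functions. Then $A^*=a^\circ+B$ proves the proposition.

### A.3 Proof of the claim

Fix $g$ and its associated $\tau$. Until $K_0\ge2$ is chosen in Step 3, no constant depends on it.

**Step 1: A weighted energy bound.** Let $r=\lceil\beta\rceil-1$, and define the local size of $\tau$ by

$$
M(x)=\sigma^\beta+\sum_{i=0}^r\sigma^i|\tau^{(i)}(x)|.
$$

Taylor's formula gives

$$
M(x+\sigma y)\lesssim(1+|y|)^\beta M(x)\qquad\text{for all }x,y. \tag{2}
$$

Smooth $1/(M+M_*)$ at scale $\sigma$ with the nonnegative kernel $\Phi(y/2)^2$, and call the result $\zeta$. It has degree at most $1/\sigma$, and $\zeta\asymp1/(M+M_*)$ by (2). Write

$$
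\zeta\tau^{[h]}=\zeta\tau^{[\sigma]}+\zeta(\tau^{[h]}-\tau^{[\sigma]}).
$$

The first term has degree at most $2/\sigma$ and size $\lesssim1$. The second has degree at most $2k$ and size $\lesssim\sigma^\beta/M_*\le1/\nu$. Hence $\int\zeta\tau^{[h]}g\,d\mu\lesssim\eta$.

Since $\|g-\tau^{[h]}\|_\mu\lesssim\rho_*$, we also have $\int\zeta(g-\tau^{[h]})^2d\mu\lesssim\rho_*^2/M_*=\eta$. Now use $(\tau^{[h]})^2+g^2=2\tau^{[h]}g+(g-\tau^{[h]})^2$ and $|\tau-\tau^{[h]}|\lesssim\rho_*$. This gives

$$
\int\frac{\tau^2+g^2}{M+M_*}\,d\mu\lesssim\eta . \tag{3}
$$

By the Cauchy–Schwarz inequality, for every $M'>0$,

$$
\int_{\{M\le M'\}}|g|\,d\mu\lesssim\{(M'+M_*)\eta\}^{1/2}. \tag{4}
$$

**Step 2: Local interpolation.** Cover the circle by closed arcs $I_c$ of length $c_0\sigma$ with bounded overlap. Take a subordinate smooth partition of unity $\chi_c\ge0$ with $\sigma^i|\chi_c^{(i)}|\lesssim1$ for $i\le r+1$. Let $x_c$ be the center of $I_c$ and $M_c=M(x_c)$. By (2), $M\asymp M_c$ on $I_c$.

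Call an arc *flat* if $\max_{i\le r}\sigma^i|\tau^{(i)}(x_c)|\le\sigma^\beta$, and set $j_c=0$ in that case. Otherwise, let $j_c$ attain this maximum. For $c_0$ small enough, depending only on $\beta$, Taylor's formula gives $\sigma^{j_c}|\tau^{(j_c)}|\gtrsim M_c$ throughout a non-flat arc. The bound $|\tau^{(j_c)}|\le1$ and Lemma 1 then give nodes $x_{c,i}\in I_c$ such that

$$
M_c\lesssim\sigma^{j_c},\qquad \prod_{i=1}^{j_c}\frac{|x-x_{c,i}|}\sigma\lesssim\frac{|\tau(x)|}{M_c}\quad\text{on }I_c. \tag{5}
$$

Define the weight $v=\min(1,M/M_*)^2$ and the finite quantity

$$
\Xi=\sup\Big\{\Big|\int fg\,d\mu\Big|:\ f\in C^{r+1},\ \sigma^i|f^{(i)}|\le v\text{ for }0\le i\le r+1\Big\}.
$$

Suppose functions $f_c$ satisfy $\sigma^i|f_c^{(i)}|\le v(x_c)$ on $I_c$ for $0\le i\le j_c$. We require $f_c\in C^{j_c}$ if $j_c\ge1$, and only measurability if $j_c=0$. We show that

$$
\Big|\int\sum_c\chi_cf_c\,g\,d\mu\Big|\lesssim\Xi+\eta . \tag{6}
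$$

Let $\Pi_c$ be the Hermite interpolant of $f_c$ at the nodes, of degree below $j_c$. Set $\Pi_c=0$ if $j_c=0$. Newton's formula gives $\sigma^i|\Pi_c^{(i)}|\lesssim v(x_c)$ on $I_c$ for all $i\le r+1$. Thus $\sum_c\chi_c\Pi_c$ contributes $\lesssim\Xi$.

On a non-flat arc, the interpolation remainder and (5) give

$$
|f_c-\Pi_c|\lesssim\frac{v(x_c)|\tau|}{M_c}\lesssim\frac{|\tau|}{M+M_*}.
$$

By (3), these remainders contribute $\lesssim\eta$ in total.

On flat arcs, $M\lesssim\sigma^\beta$ and $|f_c|\lesssim(\sigma^\beta/M_*)^2$. By (4), their total contribution is at most a constant times

$$
\Big(\frac{\sigma^\beta}{M_*}\Big)^2\rho_*=\eta\,\frac{\sigma^{2\beta}}{M_*\rho_*}\le\eta\,\frac{(\sigma/h)^\beta}\nu\le\eta .
$$

This proves (6).

**Step 3: A bound on $\Xi$.** Let $f$ be admissible in the definition of $\Xi$, and put $\bar f=f^{[\sigma/K_0]}$. Then $\bar f$ has degree at most $K_0/\sigma$ and size $\lesssim1$, so $|\int\bar fg\,d\mu|\lesssim\eta$.

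By (2), $v(x+\sigma y)\lesssim(1+|y|)^{2\beta}v(x)$. The mean value theorem gives, for $i\le r$,

$$
\sigma^i|(f-\bar f)^{(i)}(x)|\lesssim\frac{v(x)}{K_0}\int|\Phi(y)|\,|y|(1+|y|)^{2\beta}dy\lesssim\frac{v(x)}{K_0}.
$$

Apply (6), after rescaling, with every $f_c$ equal to $f-\bar f$. This yields $\Xi\le C\eta+C(\Xi+\eta)/K_0$. Fix $K_0\ge\max(2,2C)$. Then $\Xi\lesssim\eta$, so the right side of (6) is $\lesssim\eta$.

**Step 4: Approximating $a-a^\circ$ on each arc.** Call an arc *low* if $M_c\le(r+2)M_*$. Every flat arc is low. On low arcs take $f_c=0$. By (4), the integral of $|a-a^\circ||g|$ over their union is $\lesssim h^\alpha\rho_*=\rho$.

The remaining arcs are non-flat and have $v(x_c)=1$. Group them by $j=j_c$.

*Case $j\le\alpha$.* If $\alpha=0$, take $f_c=a$. If $\alpha>0$, take $f_c=a^{[\delta]}-a^\circ$, with $\delta\le h$ so small that $\int|a-a^{[\delta]}||g|\,d\mu\le\rho$. By (1), $\sigma^i|f_c^{(i)}|\lesssim\sigma^\alpha\le\Lambda$ for $i\le j$.

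*Case $\alpha<j<\beta$.* Put $\delta=\rho^{1/(j+\alpha)}$. The definition of $\Lambda$ gives $\sigma^j\eta\le\delta^{2j}$. By (4) and (5), the integral of $|g|$ over these arcs is $\lesssim\delta^j$.

Take $f_c=0$ if $\delta\ge h$, and $f_c=a^{[\delta]}-a^\circ$ otherwise. In both cases $|a-a^\circ-f_c|\lesssim\delta^\alpha$, so the approximation error contributes $\lesssim\delta^{\alpha+j}=\rho$. By (1), for $i\le j$,

$$
\sigma^i|f_c^{(i)}|\lesssim\sigma^\alpha+\sigma^j\delta^{\alpha-j}\lesssim\Lambda .
$$

Finally, apply (6) to the functions $f_c/(C\Lambda)$. Together with the approximation errors, this gives

$$
\Big|\int(a-a^\circ)g\,d\mu\Big|\lesssim\rho+\Lambda\eta=2\rho .
$$

The implied constant defines $K_3$. ∎

## Appendix B: Proof of the Upper Bound in Theorem 1

Take $c_1\le1/4$. If $n$ is bounded or $k=0$, then $R_{n,T}\gtrsim1$ and truncation suffices. We may therefore assume that $n$ is large and $4\le4k\le T$.

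Put $\tilde\theta_t=\theta_t-\hat\theta_t$ and $\vartheta=T^{-1}\sum_t\tilde\theta_t^2$. Then $\sum_t\tilde\theta_t=0$ and $E\vartheta\lesssim1/n$. The event $\vartheta>n^{-1/2}$ has probability $\lesssim n^{-1/2}$, so it contributes $\lesssim n^{-1/2}$ to the risk of the truncated estimator.

For each rotation, we condition on the first fold and assume $\vartheta\le n^{-1/2}$. Since $E|\hat p-P(D=1)|\lesssim n^{-1/2}$, it suffices to bound $E|\hat\psi-\psi|$ for one cell and one rotation.

### B.1 Noise in the estimated polynomials

Define

$$
N_u(f)^2=\sum_{l\ge1}\frac{(14\sigma)^{2l}f^{(l)}(u)^2}{l!},\qquad \|f\|_N^2=\int\{f(u)^2+N_u(f)^2\}\,d\mu(u).
$$

**Lemma 2.** *If $\deg f\le T$, then*

$$
E[(\langle f\rangle-f(U))^2\mid\mathcal F_0]\le N_U(f)^2,\qquad |E[\langle f\rangle\mid\mathcal F_0]-f(U)|\le\vartheta N_U(f).
$$

*Proof.* Let $\mathsf e_l$ be the $l$th elementary symmetric polynomial. Then

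$$
\langle f\rangle=\sum_l\frac{f^{(l)}(U)}{l!\binom Tl}\,\mathsf e_l(\tilde\theta+\varepsilon).
$$

Indeed, both sides are symmetric and affine in each $\tilde H_t$, and they agree when all $\tilde H_t$ are equal.

Successive conditioning gives $E[\mathsf e_l(\tilde\theta+\varepsilon)\mid\mathcal F_0]=\mathsf e_l(\tilde\theta)$. For complex $y$, it also gives

$$
E\Big[\Big|\prod_t\{1+y(\tilde\theta_t+\varepsilon_t)\}\Big|^2\,\Big|\,\mathcal F_0\Big]\le\prod_t\big(|1+y\tilde\theta_t|^2+|y|^2\big)\le e^{2T|y|^2},
$$

where we used $\sum_t\tilde\theta_t=0$ and $\vartheta\le1$. Similarly, $|\prod_t(1+y\tilde\theta_t)|^2\le e^{\vartheta T|y|^2}$. Parseval's identity on a circle of optimal radius yields

$$
E[\mathsf e_l(\tilde\theta+\varepsilon)^2\mid\mathcal F_0]\le(2eT)^l/l!,\qquad \mathsf e_l(\tilde\theta)^2\le(e\vartheta T)^l/l! .
$$

Now $l!\binom Tl\ge(T/e)^l$ and $T^{-1/2}\le\sigma$. The $l$th term therefore has conditional $L^2$ norm at most $(7\sigma)^l|f^{(l)}(U)|/\sqrt{l!}$. Its conditional mean is at most $\vartheta^{l/2}$ times this bound, and is zero for $l=1$. Sum over $l\ge1$ and apply the Cauchy–Schwarz inequality. ∎

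For $V\in\{S,F,G\}$, put $\mathcal E_V(f)=\mathbb E_n[V\langle f\rangle]-E[Vf(U)]$. The variable $E[V\mid\mathcal F_T]$ is $\mathcal F_0$-measurable, $E[V^2\mid\mathcal F_T]\le K^2$, and the law of $U$ is at most $\mu/\underline p$. Lemma 2 thus gives, for $q\le T$,

$$
E\,\mathcal E_V(f)^2\lesssim\frac{\|f\|_N^2}n,\qquad E\sup_{\deg f\le q}\frac{\mathcal E_V(f)^2}{\|f\|_N^2}\lesssim\frac{q+1}n . \tag{7}
$$

The second bound follows by summing the first over an orthonormal basis for $\|\cdot\|_N$.

For $\deg f\le q$, the Bernstein–Walsh inequality states that $|f(\cos y)|\le\|f\|_\infty e^{q|\mathrm{Im}\,y|}$ for complex $y$. Hence $|f(u+y)|\le\|f\|_\infty e^{Cq|y|}$ for $u\in J$. Cauchy's estimate gives $|f^{(l)}(u)|\le(Cq)^l\|f\|_\infty$, and so

$$
N_u(f)^2\le(e^{Cq^2\sigma^2}-1)\|f\|_\infty^2,\qquad N_u\big((\cdot-u)f\big)\lesssim\sigma e^{Cq^2\sigma^2}\|f\|_\infty . \tag{8}
$$

Fix $K_2\ge\max(\beta,16C)$, so that these exponentials are at most $\nu$ for $q\le4k$. We record two consequences.

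First, if $k\ge K_0/\sigma$, then

$$
N_u(BB')\lesssim1\qquad\text{for }B,B'\in\mathcal T. \tag{9}
$$

This holds because $BB'$ is a bounded polynomial of degree at most $2K_0/\sigma$, plus one of degree at most $4k$ and size at most $3/\nu$. Note that $1\in\mathcal T$.

Second, let $g\in2\mathcal P_\beta$ and $u\in J$. Since $\beta\ge1$, we can write $g=g(u)+(\cdot-u)\tilde g$ with $\|\tilde g\|_\infty\lesssim1$. By (8),

$$
\|Ag\|_N\lesssim\nu\|A\|_\infty(\|g\|_\mu+\sigma)\qquad\text{if }\deg A\le2k. \tag{10}
$$

With $\mathcal E$ computed on the third fold, the estimation error is

$$
\hat\psi-\psi=-\int(a-\hat A)(b-\hat b)\,d\mu+\mathcal E_F(\hat b)+\mathcal E_G(\hat A)-\mathcal E_S(\hat A\hat b). \tag{11}
$$

### B.2 Short histories

Let $T\le n^{1/(6\beta)}$, and take $c_1$ so small that $\nu\le n^{1/12}$. By (7) and (8), both least-squares criteria deviate uniformly from their population versions by an expected amount

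$$
\lesssim\nu\sqrt{k/n}\le n^{-1/3}\le h^{2\beta}.
$$

Up to additive constants, those population versions are $\|A-a\|_\mu^2$ and $\|f-b\|_\mu^2$. Hence $E\|\hat A-a\|_\mu^2\lesssim h^{2\alpha}$ and $E\|\hat b-b\|_\mu^2\lesssim h^{2\beta}$. By (11),

$$
E|\hat\psi-\psi|\lesssim h^{\alpha+\beta}+\nu n^{-1/2}\lesssim h^{\alpha+\beta}\lesssim R_{n,T}.
$$

### B.3 Long histories

Let $T>n^{1/(6\beta)}$. Then $k\ge K_0/\sigma$ for large $n$, and $k\sigma\lesssim\log n$. For any prescribed $\kappa>0$, a small enough $c_1$ ensures $\nu\log n\lesssim\sigma^{-\kappa}$. We fix $\kappa$ small enough for the finitely many comparisons below and in Appendix D.

In particular, $\nu\sqrt k\lesssim\sigma^{-2/3}$. Splitting $f=f^{[\sigma]}+(f-f^{[\sigma]})$ also shows that $\mathcal P_\alpha,\mathcal P_\beta\subset C\mathcal T$.

The choice of $\omega$, together with $h^\beta n^{-1/4}\le(h^{\alpha+\beta}n^{-1/2})^{1/2}$, gives $\rho\lesssim R_{n,T}$.

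**Tuning inequalities.** We claim that

$$
\Lambda\lesssim\sigma^\alpha+\rho\sqrt n,\qquad \frac{\nu^2k(1+\Lambda)^2}n(\sigma^2+n^{-1/2})\lesssim\rho^2,\qquad Qh^{2\beta}\lesssim\rho^2. \tag{12}
$$

For the first, $\rho^{2j/(j+\alpha)}\ge\sigma^jn^{-1/2}$ bounds the $j$th term of $\Lambda$ by $\rho\sqrt n$. It remains to check that $\nu\sigma^\beta h^{2\alpha}\lesssim\rho^2\sqrt n$. If $\alpha>0$, use $\rho^2\sqrt n\ge h^{\alpha+\beta}/\log n$ and $\nu(k\sigma)^\beta h^\alpha\log n\lesssim1$. If $\alpha=0$, then $\beta>1$ and $\rho^2\sqrt n\ge\sigma\gtrsim\nu\sigma^\beta$.

For the second, the first gives $1+\Lambda\lesssim\rho\sqrt n\log n$. If $T_0\le n^\omega$, then

$$
k(\sigma^2+n^{-1/2})\lesssim(\sigma+n^{-(1-\omega)/2})\log n,
$$

which absorbs $\nu^2\log^2n$. If $T_0>n^\omega$, then $\alpha=0$, $\nu\lesssim1$, $1+\Lambda\lesssim\rho\sqrt n$ and $k\lesssim1/\sigma\le\sqrt n$, which again suffices.

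For the third, $j<\beta$ implies $\rho^{j/(j+\alpha)}\ge h^\beta$. Term by term, this and $\rho\ge h^{\alpha+\beta}$ give $\Lambda h^{2\beta}\lesssim\nu\sigma\rho$. Therefore

$$
Qh^{2\beta}\lesssim h^{2\alpha+2\beta}+n^{-1/2}h^{2\beta}+\nu\sigma^{1/3}\rho^2\log n\lesssim\rho^2 .
$$

**Uniform deviations on the second fold.** Consider polynomials of degree at most $4k$ with $\|f\circ\cos\|_{\mathcal H^s}\lesssim1$, where $s>0$. Decompose each into $f^{[1]}$, the differences $f^{[2^{-i}]}-f^{[2^{1-i}]}$ for $2\le2^i\le1/\sigma$, and a remainder of size $\lesssim\sigma^s$. By (1), (7) and (8),

$$
E\sup_f|\mathcal E_V(f)|\lesssim n^{-1/2}\Big(\sum_{1\le2^i\le1/\sigma}2^{i(1/2-s)}+\nu\sqrt k\,\sigma^s\Big)\lesssim n^{-1/2}(1+\sigma^{s-2/3}).
$$

Over all polynomials of degree at most $4k$ with $\|f\|_\infty\le1$, the corresponding bound is $n^{-1/2}\sigma^{-2/3}$. Define

$$
X_1=\sup_{g\in2\mathcal P_\beta}\{|\mathcal E_S(g^2)|+2|\mathcal E_G(g)|\},\qquad X_2=\sup_{A\in\mathcal A}|\mathcal E_S(A^2)-2\mathcal E_F(A)|,
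$$

$$
X_3=\sup_{A\in\mathcal A,\ g\in2\mathcal P_\beta}\frac{|\mathcal E_F(g)-\mathcal E_S(Ag)|}{\|g\|_\mu+\sigma}.
$$

Then $EX_1\lesssim n^{-1/2}$. For $A\in\mathcal A$, the polynomials $A$ and $A^2$ differ by $\lesssim\Lambda(1+\Lambda)$ from an element of $\mathcal P_\alpha$ and its square. Since $\sigma^\alpha\le\Lambda$, it follows that $EX_2\lesssim Q$.

By (7) and (10), $EX_3^2\lesssim\nu^2k(1+\Lambda)^2/n$. By (12), the variable

$$
X_4=\sigma X_3+X_3^2/(4\lambda)+\lambda X_1
$$

thus satisfies $EX_4\lesssim\rho$.

**The fitted functions.** Comparing $\hat b$ with $b^{[h]}$ gives

$$
E\|\hat b-b\|_\mu^2\lesssim h^{2\beta}+n^{-1/2}\le\sigma^2+n^{-1/2}. \tag{13}
$$

For the weights $A^*$ of Proposition 2,

$$
\hat I(A^*)\le C\rho+\sup_{y\ge0}\{X_3(y+\sigma)-\lambda y^2\}+\lambda X_1=C\rho+X_4 .
$$

Optimality of $\hat A$ then gives

$$
\frac\rho Q\|\hat A-a\|_\mu^2+\hat I(\hat A)\le\frac\rho Q(Ch^{2\alpha}+2X_2)+C\rho+X_4 .
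$$

Taking $g=0$ in the definition of $\hat I$ shows that $\hat I\ge0$. Hence

$$
E\|\hat A-a\|_\mu^2\lesssim Q,\qquad E\hat I(\hat A)\lesssim\rho . \tag{14}
$$

**Conclusion.** Put $g=b^{[h]}-\hat b$, so that $\pm g\in2\mathcal P_\beta$. Then

$$
\Big|\int(a-\hat A)g\,d\mu\Big|\le\hat I(\hat A)+\lambda(\|g\|_\mu^2+X_1)+X_3(\|g\|_\mu+\sigma)\le\hat I(\hat A)+2\lambda\|g\|_\mu^2+X_4 .
$$

By (13) and (14), the right side has expectation $\lesssim\rho$. The remaining part $b-b^{[h]}$ contributes $\lesssim Q^{1/2}h^\beta\lesssim\rho$. Therefore

$$
E\Big|\int(a-\hat A)(b-\hat b)\,d\mu\Big|\lesssim\rho . \tag{15}
$$

The third fold is independent of $(\hat A,\hat b)$. By (7), (9) and (12), the other terms of (11) have expected absolute value $\lesssim(1+\Lambda)n^{-1/2}\lesssim n^{-1/2}+\rho$. Since $\rho\lesssim R_{n,T}$, the upper bound follows. ∎

## Appendix C: Lower Bounds

We use Le Cam's two-point bound. If two laws of one unit's observed data have $\chi^2$-divergence at most $1/(2n)$, their $n$-fold products are within $1/2$ in total variation. Every estimator then errs by at least half the difference in targets, with probability at least $1/4$ under one of them.

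### C.1 A family of laws

For $L\ge1$ and $L\delta\le1$, let $U$ equal $u_i=(i-L/2)\delta$ with probability $2^{-L}\binom Li$, for $i=0,\dots,L$. Put $s(u_i)=(-1)^i$. Then $E[s(U)f(U)]=0$ whenever $\deg f<L$.

Given $U=u$, let the $H_t$ be independent signs with mean $u$, and denote their joint law by $P_u$. Let $Y_0$ be one more such draw. Replacing $T$ by $T+1$ changes each term of $R_{n,T}$ only by a constant factor, so we count $Y_0$ as part of the history and keep writing $T$.

Given $U$, draw $(D,Z,\Delta Y)$ independently of the history, with $\Delta Y\in\{-1,1\}$. For $|x|,|y|\le1/4$, set

$$
p_{00}=p_{01}=\tfrac14,\qquad p_{11}=\tfrac{1+xs}4,\qquad p_{10}=\tfrac{1-xs}4,\qquad m_{11}=\frac{y(s-x)}{1-x^2},
$$

and let the other regressions vanish. Take the untreated change to be a fair sign for every unit, so that Assumption 3 holds. Call this law $P_{x,y}$. Under it, $D$ is independent of $U$, and

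$$
\gamma^\Delta=-\frac{xy}{1-x^2}.
$$

Since $s^2=1$, we have $p_{11}m_{11}=ys/4$. Put $q_0=E[P_U]$ and $q_1=E[s(U)P_U]$, so that $|q_1|\le q_0$. The observed probability mass function is

$$
\tfrac18\big[q_0(H)+D\{(2Z-1)x+Zy\,\Delta Y\}\,q_1(H)\big]\ \ge\ \tfrac1{16}q_0(H).
$$

Consequently,

$$
\chi^2(P_{x,y},P_{x',y'})\lesssim\{(x-x')^2+(y-y')^2\}\,\Gamma,\qquad \Gamma=\sum_H\frac{q_1(H)^2}{q_0(H)}. \tag{16}
$$

The amplitude $x$ belongs to the assignment probabilities, and $y$ to the regression. For the rougher family, use amplitude $c\delta^\alpha$ and extend $s$ to $J$ as $\cos\{\pi(u-u_0)/\delta\}$. For small $c$, this respects Assumption 4. The two hypotheses will differ in the sign of the other amplitude.

### C.2 The terms in the sum

Suppose $T^j\le n$. Otherwise the $j$th term is at most $n^{-1/2}$, which is covered in Section C.3. Take $L=j$ and $\delta=j^{-1}(nT^j)^{-1/(4j)}$, so that $j\delta\le T^{-1/2}$.

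For the smoother family, use amplitude $\pm c\delta^j$ and extend $s$ by its interpolating polynomial of degree $j$. This is a fixed polynomial in $u/\delta$, so its product with $\delta^j$ has bounded coefficients. Assumption 4 therefore holds for small $c$.

We have $q_0\ge2^{-j}P_{u_0}$ and

$$
\sum_H\frac{P_u(H)P_{u'}(H)}{P_{u_0}(H)}=\Big\{1+\frac{(u-u_0)(u'-u_0)}{1-u_0^2}\Big\}^T .
$$

Expanding the power and using the vanishing moments of $s$ gives

$$
\Gamma\le2^j\sum_{l\ge j}\binom Tl\Big(\frac43\Big)^l(j\delta)^{2l}\lesssim(T\delta^2)^j .
$$

By (16), $n\chi^2\lesssim c^2nT^j\delta^{4j}\lesssim c^2$. The targets differ by a constant multiple of $\delta^{j+\alpha}\asymp(nT^j)^{-(j+\alpha)/(4j)}$. Both hypotheses have the same joint law of $U$ and the history.

### C.3 The resolution and sampling terms

Take $L=\min(T+1,\lceil\log n\rceil)$ and $\delta=1/(4\sqrt{LT})$. For the smoother family, use amplitude $\pm c\delta^\beta$ and the cosine extension.

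If $L=T+1$, then $q_1=0$, because $P_u(H)$ has degree $T$ in $u$. Otherwise, note that for $u\in J$ and complex $t$,

$$
\sum_H|P_{u+t}(H)|=\Big(\frac{|1+u+t|+|1-u-t|}2\Big)^T\le e^{T|t|^2}.
$$

Cauchy's formula with radius $\sqrt{L/T}$ gives $\sum_H|\partial_u^LP_u(H)|\le(e\sqrt{LT})^L$. Up to sign, $q_1$ is $2^{-L}$ times an $L$th finite difference of $P_u$ with step $\delta$. Hence

$$
\Gamma\le\sum_H|q_1(H)|\le(e/8)^L\le e^{-L}\le1/n .
$$

The two-point bound now gives the order $\delta^{\alpha+\beta}\asymp\{T\min(T,\log n)\}^{-(\alpha+\beta)/2}$.

For the term $n^{-1/2}$, take $U=0$, equal cell probabilities and $m_{11}=\pm cn^{-1/2}$. Since $R_{n,T}$ has finitely many terms, Theorem 1 follows. ∎

### C.4 Proof of Corollary 1 and the nuisance bounds

Parts 1 and 2 follow by comparing the terms of $R_{n,T}$, since the lower bounds also hold in probability.

For part 3, the targets of two observationally equivalent laws differ by at most twice the minimax risk, for every $n$. Letting $n\to\infty$ gives the upper bound. The construction in Section C.3 with $L=T+1$ gives the lower bound. ∎

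The nuisance bounds quoted in Section 5.3 use the same family. For the smoother functions, use Section C.2 with $j=1$ and the rougher amplitude set to zero. The two hypotheses then differ by order $(nT)^{-1/4}$ in $L^2$ of the law of $U$. For the rougher functions, use Section C.3 and flip the rougher amplitude, which gives a difference of order $\delta^\alpha\gtrsim(T\log n)^{-\alpha/2}$.

## Appendix D: Proof of Theorem 2

**Sufficiency.** If $T/T_n^*\to\infty$, Section B.3 applies for large $n$, and $\rho=o(n^{-1/2})$. By (12), $\Lambda\to0$, and hence $Q\to0$. Thus (13) and (14) give $L^2(\mu)$ consistency of $\hat b$ and $\hat A$. Both are uniformly bounded.

Let $f$ have degree at most $2k$ and $\|f\circ\cos\|_{\mathcal H^\alpha}\lesssim1$. Splitting $f$ at $f^{[\sqrt\sigma]}$ and applying (8) gives

$$
\sup_{u\in J}N_u(f)\lesssim\sqrt\sigma+\nu\sigma^{\alpha/2}\to0 .
$$

By (9), the correction in $K_3\Lambda\mathcal T$ contributes $O(\Lambda)$ to $N_u(\hat A)$ and $N_u(\hat A\hat b)$. So $N_u(\hat b)$, $N_u(\hat A)$ and $N_u(\hat A\hat b)$ all vanish uniformly.

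Now $\xi=Fb(U)+Ga(U)-Sa(U)b(U)$. Conditional on the training folds, Lemma 2 and consistency give $E[(\hat\xi-\xi)^2]=o_p(1)$. Lemma 2 and (15) give $E[\hat\xi-\xi]=o_p(n^{-1/2})$. Chebyshev's inequality on each fold yields

$$
\hat\psi=\frac1n\sum_i\xi_i+o_p(n^{-1/2}).
$$

Linearizing the ratio that defines $\hat\gamma^\Delta$ proves the expansion. The same bounds give $n^{-1}\sum_i(\hat\phi_i-\phi_i)^2=o_p(1)$. Since $E|\phi|^3\lesssim1$, the law of large numbers and Lyapunov's theorem complete the argument. All bounds are uniform over $\mathcal M_T$.

**Necessity.** If $T/T_n^*\not\to\infty$, then along a subsequence one of the pairs in Sections C.2 and C.3 has targets separated by at least a fixed multiple of $n^{-1/2}$. If its spacing $\delta$ does not tend to zero, the two-point bound rules out even uniform consistency.

Otherwise $x,y\to0$, because $\alpha>0$. Under both hypotheses, $\phi$ then approaches in $L^2$ the observed variable

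$$
\phi^\circ=4(-1)^{D+Z}\Delta Y .
$$

Both $\phi$ and $\phi^\circ$ have mean zero under each hypothesis. If an estimator $\hat\gamma$ had the stated expansion, $\hat\gamma-n^{-1}\sum_i\phi_i^\circ$ would estimate $\gamma^\Delta$ with error $o_p(n^{-1/2})$ under both. This contradicts the two-point bound. ∎
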